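# Universal Equivariant Multilayer Perceptrons without Regular Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivariant multilayer perceptron (MLP) whose hidden layer contains a regular orbit is universal for every input and output. This paper determines all finite groups for which such an orbit is also necessary, at any depth. They are the groups that act freely on the unit sphere of a representation, and the groups whose elements of prime order generate a non-cyclic subgroup of order $pq$, with $p,q$ prime. For every other group, depth can replace the regular orbit. The proof rests on an algebraic criterion for the universality of an arbitrary hidden $G$-set. We also describe all universal hidden layers of Abelian groups, and give an exact condition for universality on generic inputs with three hidden layers.

## 1. Introduction

To build an equivariant MLP for a finite group $G$, one must choose how $G$ permutes the hidden units. Following the symmetrization argument of Yarotsky (2018), Ravanbakhsh (2020) showed that one choice always works: a single hidden layer with a regular orbit is universal, whatever the input and output. A regular orbit has $|G|$ units, the largest number possible. Smaller orbits $G/H$ are used in steerable networks under the name of quotient representations (Cohen & Welling, 2017; Weiler & Cesa, 2019), and Ông & Bökman (2026) ask which combinations of them approximate most efficiently. This paper addresses the question that comes first: when can smaller orbits give the same guarantee as the regular one?

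For particular inputs, such as sets, small orbits are enough (Zaheer et al., 2017; Segol & Lipman, 2020). In the other direction, a parameter-sharing pattern may have symmetries outside $G$ (Ravanbakhsh et al., 2017), and these can prevent universality (Maron et al., 2019). The closest general results are those of Pacini et al. (2025a), who describe the limits of shallow invariant networks by differential equations, and Pacini et al. (2025b), who show that sufficiently deep networks approximate all maps that respect their entry-wise separation relations. These results leave open which groups admit a universal hidden layer with no regular orbit.

A linear version of the question has been answered in number theory. Biasse et al. (2022) determine the groups with a *norm relation*, that is, the groups in which every representation is spanned by vectors with non-trivial stabilizers. Their answer comes from the classification of free actions on spheres (see Wall, 2013). It tells us when the first layer can avoid losing information. We show that the nonlinear problem has exactly one further family of exceptions.

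### 1.1. Summary of Results

Let $\Omega(G)$ be the subgroup generated by the elements of prime order. The main result, Theorem 3.3, states that a regular orbit is necessary at every depth if and only if

- $G$ acts freely on the unit sphere of a representation, or
- $\Omega(G)$ is non-cyclic and its order is a product of two primes.

For example, cyclic groups, the quaternion group and the symmetry groups of the triangle and pentagon need a regular orbit. The symmetry groups of the square, the hexagon and the Platonic solids do not. With only one hidden layer, every group needs it.

Corollary 1 lists all universal hidden layers of Abelian groups. Theorem 3.4 treats generic inputs. It gives the exact order needed in a high-order hidden layer, and shows that about $\sqrt{n!}$ units per channel can replace the $n!$ units of a regular $S_n$-layer, which is optimal within a factor $2n$.

As usual in universality theorems, the number of channels is unrestricted. The layers in Theorem 3.3 may have several orbits, and we do not determine the smallest possible orbit size for every group.

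## 2. Preliminaries

Throughout, $G$ is a non-trivial finite group, and all $G$-sets are finite and non-empty. The group acts on functions by $(gf)(z)=f(g^{-1}z)$. For $H\le G$, we write $V^H$ for the $H$-fixed vectors of a representation $V$. In the group algebra, put $\Sigma_H=\sum_{h\in H}h$ and $e_H=\Sigma_H/|H|$. The constant functions are denoted by $\mathbb R$.

### 2.1. Stabilizers and Fixed Vectors

Given a hidden $G$-set $\mathbb H$, let $\mathcal F$ be the family of subgroups that contain the stabilizer of some unit. Call $\mathbb H$ *lossless* if every irreducible representation of $G$ occurs in $\mathbb R^{\mathbb H}$. By Frobenius reciprocity, this is equivalent to
$$V=\sum_{H\in\mathcal F}V^H\quad\text{for every representation }V.\tag{1}$$

A *$pq$-group* is a non-cyclic group whose order is a product of two primes, possibly equal. It is either $C_p^2$ or a non-Abelian $C_p\rtimes C_q$. Such a group $S$ is the union of its subgroups $P_0,\dots,P_k$ of prime order, so $\sum_i\Sigma_{P_i}=k+\Sigma_S$. Hence
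$$V=\sum_i V^{P_i}\quad\text{for every representation }V\text{ of }S.\tag{2}$$

A non-zero representation is *free* if no element $g\neq1$ fixes a non-zero vector. We use the following consequence of the work of Zassenhaus and Suzuki.

**Theorem 2.1** (Wall, 2013; Biasse et al., 2022). *A finite group with no free representation contains a $pq$-group, or a copy of $\mathrm{SL}_2(\mathbb F_p)$ for a Fermat prime $p\ge17$.*

### 2.2. Equivariant MLPs

Fix a continuous non-polynomial activation $\sigma$. An equivariant MLP from $V=\mathbb R^{\mathbb N}$ to $\mathbb R^{\mathbb M}$ alternates equivariant affine maps with the pointwise map $\sigma$, beginning and ending with an affine map. Each hidden layer consists of any number of copies of $\mathbb R^{\mathbb H}$. Networks with several kinds of hidden layer are covered by taking $\mathbb H$ to be a disjoint union.

We call $\mathbb H$ *universal* if, for all $G$-sets $\mathbb N$ and $\mathbb M$, these networks approximate every continuous equivariant map uniformly on compact sets.

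Let $A_0$ be the space of affine functions on $V$. Let $A_\ell$ consist of all affine combinations of units in the $\ell$-th hidden layer of some network. Running networks in parallel shows that $A_\ell$ is a $G$-invariant vector space. If $f\in A_\ell^H$, averaging its coefficients over $H$ shows that $x\mapsto(f(g^{-1}x))_{gH}$ is an equivariant affine function of that layer. So the possible pre-activations of a unit with stabilizer $H$ in the next layer are exactly the elements of $A_\ell^H$.

It follows that $\mathbb H$ is universal if and only if $\bigcup_\ell A_\ell$ is dense in $C(V)$ for every $V$. For one direction take $\mathbb M=G$. For the other, average over the stabilizers of the output units.

It is easier to work with polynomials. Define
$$B_0=A_0,\qquad B_{\ell+1}=\sum_{H\in\mathcal F}\mathbb R[B_\ell^H],\tag{3}$$
where $\mathbb R[\cdot]$ is the generated algebra. Then $B_\ell$ lies in the closure of $A_\ell$. Indeed, by induction and averaging, $B_\ell^H$ lies in the closure of $A_\ell^H$. A polynomial in elements of $A_\ell^H$ is in turn a limit of elements of $A_{\ell+1}$, by the classical universality theorem (Leshno et al., 1993).

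## 3. Universality Results

With one hidden layer, the theorem of Ravanbakhsh (2020) has a direct converse. The proof is an instance of the differential criterion of Pacini et al. (2025a).

**Proposition 3.1.** *If $G$ acts faithfully on the input and $\mathbb H$ has no regular orbit, then networks with one hidden layer fail to approximate some invariant polynomial.*

*Proof.* The polynomial $P(w)=\prod_{g\ne1}\|gw-w\|^2$ is non-zero, homogeneous and invariant. The weight vector of a hidden unit is fixed by its stabilizer, so it is a zero of $P$. Thus $P(\partial)$ annihilates every network, and every limit of networks, in the sense of distributions. But $P(\partial)P$ is a positive constant. ∎

For deep networks, the problem reduces to finite-dimensional algebra. A *module* is a $G$-invariant subspace $W\subseteq\mathbb R^Z$ that contains the constants, where $Z$ is a $G$-set. It is *$\mathcal F$-closed* if $W^H$ is an algebra under pointwise multiplication for every $H\in\mathcal F$. It suffices to check this for the minimal members of $\mathcal F$.

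**Theorem 3.2.** *A hidden $G$-set $\mathbb H$ is universal if and only if every $\mathcal F$-closed module is an algebra. In that case $\mathbb H$ is lossless, and $2|G|$ hidden layers suffice.*

*Proof.* Suppose that $\mathbb H$ is universal and $W\subseteq\mathbb R^Z$ is $\mathcal F$-closed. Let $\mathbb N$ be a finite $G$-invariant spanning set of $W$. The map $\iota(z)=(f(z))_{f\in\mathbb N}$ is equivariant, and $A_0\circ\iota=W$. A unital subalgebra of $\mathbb R^Z$ is closed under composition with $\sigma$, so by induction $A_\ell\circ\iota\subseteq W$ for all $\ell$. Products of two coordinates are limits of elements of $\bigcup_\ell A_\ell$. Hence $W$ is an algebra.

Conversely, suppose that every $\mathcal F$-closed module is an algebra. If $\mathbb H$ is not lossless, some irreducible $U$ has $U^H=0$ for all $H\in\mathcal F$. For $0\ne u\in U$, restrict the affine functions on $U$ to $Z=Gu\cup G(2u)$. This module has $W^H=\mathbb R$ for all $H\in\mathcal F$, so it is closed and differs from $\mathbb R^Z$. It separates points, so it is not an algebra. Therefore $\mathbb H$ is lossless, and $B_\ell\subseteq B_{\ell+1}$ by (1).

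For $x,y\in V$, let $W_\ell$ be the restriction of $B_\ell$ to $Z=Gx\cup Gy$. Restriction commutes with averaging, so the $W_\ell$ obey the recursion (3). They increase and have dimension at most $2|G|$, so they are stable from $\ell=2|G|-1$ on. This $W_\ell$ is closed, hence an algebra. It separates points, so $W_\ell=\mathbb R^Z$. Thus $B_\ell^G$ separates orbits, and $B_\ell$ interpolates any function on any one orbit.

We finish with a Stone–Weierstrass argument, as in Azizian & Lelarge (2021) and Pacini et al. (2025b). Let $f$ be continuous on an invariant compact set. Cover this set by finitely many invariant open sets, on each of which some $b_i\in B_\ell$ is within $\epsilon$ of $f$. For a subordinate invariant partition of unity $\phi_i$, the sum $\sum_i\phi_ib_i$ is within $\epsilon$ of $f$. Each $\phi_i$ is a uniform limit of elements of $\mathbb R[B_\ell^G]$. By (1), $\mathbb R[B_\ell^G]\,B_\ell\subseteq B_{\ell+1}$. Hence $B_{\ell+1}$ is dense. ∎

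We can now state the main result.

**Theorem 3.3.** *Every universal hidden $G$-set contains a regular orbit if and only if*

1. *$G$ has a free representation, or*
2. *$\Omega(G)$ is a $pq$-group.*

*In these two cases, networks without a regular orbit already fail for invariant functions on $\mathbb R^G$. For every other group, the disjoint union of the spaces $G/P$, with $P$ of prime order, is universal.*

*Proof of failure in cases 1 and 2.* Suppose that $\mathbb H$ has no regular orbit.

In case 1, a free irreducible representation does not occur in $\mathbb R^{\mathbb H}$. The first layer annihilates the corresponding component of $\mathbb R^G$, so the squared norm of that component cannot be approximated.

In case 2, let $P$ be a normal subgroup of prime order in $S=\Omega(G)$. Choose $s\in S\setminus P$ and put
$$\theta=1+(s-1)e_P\in\mathbb R[G].$$
Every stabilizer meets $S$ non-trivially. So each $S$-orbit in $\mathbb H$ is a point or a space $S/P'$ with $P'$ of prime order. On $S/P$, the element $\theta$ acts as $s$. On every other orbit $P$ is transitive, and $\theta$ acts as the identity. Thus $\theta$ permutes the hidden units and commutes with $\sigma$.

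The element $\theta$ also commutes with all equivariant linear maps and fixes all biases. Every invariant network therefore satisfies $\psi(\theta x)=\psi(x)$. If $x\in\mathbb R^G$ is the indicator of the identity, then $\theta x$ has a negative entry. So $\sum_g\min(x_g,0)$ cannot be approximated. ∎

The remaining assertion, that there are no other exceptions, is proved in Sections 4 and 5.

### 3.1. Universality for Abelian Groups

A faithful transitive action of an Abelian group is regular, and hence universal (Ravanbakhsh, 2020). With several orbits, the exact condition is as follows.

**Corollary 1.** *Let $G$ be Abelian. Then $\mathbb H$ is universal if and only if $\mathcal F$ contains every subgroup $N$ for which $G/N$ is cyclic or is a $p$-group of rank two.*

*Proof.* A module for $G/N$ is also a module for $G$. By Theorem 3.2, if $\mathbb H$ is universal for $G$, then $\mathbb H/N$ is universal for $G/N$. The non-trivial quotients listed fall under case 1 or 2 above. So $\mathbb H/N$ has a regular orbit, which means that $N\in\mathcal F$.

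Conversely, let $W$ be closed, and let $f,f'\in W\otimes\mathbb C$ be eigenfunctions with characters $\chi,\chi'$. The algebra $W^{\ker\chi}$ consists of all functions on a $G/\ker\chi$-set, and $f$ is supported on the regular orbits of that set. Working on each such orbit, we can write $f=\prod_pf_p$, where $p$ ranges over the primes dividing $|G|$ and $f_p\in W\otimes\mathbb C$ transforms by the $p$-part of $\chi$. Factor $f'$ in the same way.

Two characters of $p$-power order factor through a $p$-group of rank at most two, so $f_pf'_p\in W\otimes\mathbb C$. The characters of these products have pairwise coprime orders, so together they factor through a cyclic quotient. Hence $ff'=\prod_pf_pf'_p\in W\otimes\mathbb C$. ∎

For the translation group $C_n^d$ of a periodic grid, orbits of size at most $n^2$ therefore suffice in every dimension $d$.

The saving passes to larger groups, because a module for $G$ is also a module for each subgroup. If $G$ contains an elementary Abelian $p$-group $A$, then orbits of size at most $p^2|G:A|$ suffice. For $\mathrm{GL}_r(\mathbb F_p)$, this divides the orbit size by $p^{\lfloor r^2/4\rfloor-2}$.

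### 3.2. Universality on Generic Inputs

The element $\theta$ above is a symmetry of the parameter-sharing pattern that lies outside $G$. Following Wielandt (1969), $G$ is *$k$-closed* on a set if every permutation that preserves each $G$-orbit on $k$-tuples is induced by an element of $G$.

Call a class of networks *generically universal* if there is a dense open set of inputs on whose compact subsets it approximates every continuous equivariant map. Say that $V$ *labels* $\mathbb H$ if some equivariant affine map $a:V\to\mathbb R^{\mathbb H}$ has pairwise distinct coordinate functions. The input $\mathbb R^G$ labels every $\mathbb H$, by coset sums with a different bias on each orbit. The input $\mathbb R^{\mathbb N}$ labels $\mathbb N^D$, by $a_{(i_1,\dots,i_D)}(x)=\sum_k2^kx_{i_k}$. The proof below uses these labels as node identifiers, a familiar idea in graph learning (Abboud et al., 2021).

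**Theorem 3.4.** *Suppose that $V$ labels $\mathbb H$, and that every irreducible constituent of the input and output occurs in $\mathbb R^{\mathbb H}$. If $G$ is 2-closed on $\mathbb H$, then networks with three hidden layers are generically universal. Otherwise, invariant networks are not generically universal at any depth.*

*Proof.* Let $V^\circ$ be the set where the labels $a_i(x)$ are distinct. It is the complement of finitely many hyperplanes. Choose an injective equivariant linear map $d:V\to(\mathbb R^C)^{\mathbb H}$.

Give each unit $i$ the record $r_i$ consisting of $a_i$, $d_i$ and the power sums $\sum_{j:(i,j)\in O}a_j^k$, for all orbits $O\subseteq\mathbb H^2$ and $0\le k\le|\mathbb H|$. These entries lie in $B_1^{G_i}$, where $G_i$ is the stabilizer of $i$. So $\sum_i\phi(r_i)\in B_2^G$ for every polynomial $\phi$.

If all these sums agree at $x,y\in V^\circ$, there is a permutation $\gamma$ with $r_{\gamma i}(y)=r_i(x)$ for all $i$. The power sums determine the labels of the $O$-neighbours of each unit, so $\gamma$ preserves every $O$. If $G$ is 2-closed, then $\gamma$ comes from some $g\in G$, and $y=gx$ by injectivity of $d$.

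Thus $B_2^G$ separates the $G$-orbits in $V^\circ$. Together with $a_i$, it separates the $G_i$-orbits. By Stone–Weierstrass, $B_3^{G_i}$ approximates every $G_i$-invariant continuous function on compact subsets of $V^\circ$. This handles the output $\mathbb R^{\mathbb H}$, and the given output is a summand of a sum of copies of it.

Now let $\gamma$ preserve all orbits on pairs without coming from $G$. It commutes with every equivariant linear map of $\mathbb R^{\mathbb H}$. By the double commutant theorem, it is the action of some $\theta\in\mathbb R[G]$. This element fixes invariant vectors and is invertible on $V$. As before, invariant networks satisfy $\psi(\theta x)=\psi(x)$. For $x\in V^\circ$ we have $a(\theta x)=\gamma a(x)$, so $\theta x\notin Gx$. Every dense open set contains such a pair $x,\theta x$. ∎

**Corollary 2.** *For inputs in $\mathbb R^{\mathbb N}$, invariant networks with hidden layers $\mathbb N^D$ are generically universal if and only if $G$ is $2D$-closed on $\mathbb N$.*

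*Proof.* Let $\gamma$ preserve the orbits on pairs in $\mathbb N^D$. Since $\gamma$ acts as an element of $\mathbb R[G]$, it preserves the $D$ subalgebras of functions of one coordinate and acts in the same way on each. So it comes from a permutation of $\mathbb N$. Orbits on pairs in $\mathbb N^D$ are orbits on $2D$-tuples in $\mathbb N$. ∎

For $D=1$, this shows that the necessary condition of Maron et al. (2019) is sufficient on generic inputs.

**Corollary 3.** *Let $I_n=\sqrt{n!}\,e^{O(\sqrt n)}$ be the number of solutions of $g^2=1$ in $S_n$. The smallest hidden $S_n$-set that is generically universal for the input $\mathbb R^{S_n}$ and all outputs has between $I_n$ and $2nI_n$ units.*

*Proof.* The hidden set must be lossless, since otherwise the first layer annihilates part of the input. The irreducible degrees of $S_n$ sum to $I_n$, which gives the lower bound.

Inglis et al. (1990) choose a $\pm1$-valued character of the centralizer of $g$, for one $g$ in each class with $g^2=1$, so that the induced representations together contain every irreducible. The coset spaces of the kernels form a lossless set $\mathbb X$ with at most $2I_n$ points. We claim that $S_n$ is 2-closed on $\mathbb H=\mathbb X\times\{1,\dots,n\}$.

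Let $\theta\in\mathbb R[S_n]$ permute $\mathbb H$. It acts as an automorphism on the invariant subalgebras $\mathbb R^{\mathbb X}$ and $\mathbb R^n$, and as $\theta\otimes\theta$ on their tensor product. After multiplying by a group element, we may assume that it is the identity on $\mathbb R^n$. As $\mathbb X$ is lossless, $\theta$ then acts as $\theta\otimes1$ on $U\otimes\mathbb R^n$ for every representation $U$. So it is the identity on every tensor power of $\mathbb R^n$. The $n$-th power contains the regular representation, and hence $\theta=1$. ∎

## 4. Decomposition of Closed Modules

We return to uniform approximation, which must also handle inputs with ties. This section reduces the study of closed modules to a very rigid case.

### 4.1. Multipliers

A function $\phi\in\mathbb R^Z$ is a *multiplier* of $W$ if $\phi W\subseteq W$. Call $W$ *reduced* if its only multipliers are the constants.

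**Lemma 4.1.** *Suppose that some $\mathcal F$-closed module is not an algebra. Then some subgroup $G'\le G$ has a reduced module that is closed for $\{H\cap G':H\in\mathcal F\}$ and is not an algebra. If the members of $\mathcal F$ of prime order generate $G$, then $G'=G$.*

*Proof.* The multipliers of $W$ form a $G$-invariant unital algebra. It is spanned by the indicators of the blocks of an invariant partition of $Z$. So $W=\bigoplus_B1_BW$, and some $W'=1_BW\subseteq\mathbb R^B$ is not an algebra. A multiplier of $W'$, extended by zero, is a multiplier of $W$. Hence $W'$ is reduced.

Let $G'$ be the stabilizer of $B$, and let $f,f'\in W'$ be fixed by $H\cap G'$. Sum the translates of $f$ over $H/(H\cap G')$, and do the same for $f'$. The translates are supported on distinct blocks, so the two sums extend $f$ and $f'$ to elements of $W^H$. Restricting their product to $B$ gives $ff'\in W'$.

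Since $W'$ is not an algebra, $H\cap G'\ne1$ for every $H\in\mathcal F$. So $G'$ contains all members of $\mathcal F$ of prime order. ∎

**Lemma 4.2.** *Let $W$ be reduced and $\mathcal F$-closed, and let $L\le G$. Suppose that $W$ is spanned by the spaces $W^H$ with $H\in\mathcal F$ and $H\le L$. Then:*

1. *$W^L=\mathbb R$;*
2. *$\Sigma_L(ff')$ is constant for all $f,f'\in W$;*
3. *the character of $W$ is rational.*

*Proof.* A function in $W^L$ lies in each of these algebras $W^H$, so it is a multiplier. For $f\in W^H$, we have $\Sigma_L(ff')=\Sigma_L(f\,e_Hf')\in W^L$. Finally, each $W^H$ is spanned by indicator functions, so $W$ is defined over $\mathbb Q$. ∎

### 4.2. Cells and Their Sizes

For $H\in\mathcal F$, the algebra $W^H$ is spanned by the indicators of a partition of $Z$. Call its parts the *$H$-cells*. There are $\dim W^H$ of them. A subgroup $L$ that normalizes $H$ permutes the $H$-cells, and the unions of its orbits are the $LH$-cells. In particular, $L$ is transitive on the $H$-cells when $W^{LH}=\mathbb R$.

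Suppose that $H$ normalizes a subgroup $A$ and that $W^{AH}=\mathbb R$. For an $H$-cell $b$, the function $\Sigma_A1_b$ is then constant. We call its value
$$|b|=\#\{a\in A:az\in b\}\qquad(z\in Z\text{ arbitrary})$$
the *size of $b$ relative to $A$*. The sizes are positive integers with sum $|A|$. They are preserved by elements that normalize both $A$ and $H$. If $|b|=1$, then the $|A|$ translates of $b$ partition $Z$. Therefore:

$$\text{if }\dim W=|A|\text{ and some cell has size }1,\text{ then }W\text{ is an algebra.}\tag{4}$$

## 5. Universality without Regular Orbits

In the three lemmas below, *closed* refers to the family of all non-trivial subgroups. A closed module for $G$ is also closed for each non-trivial subgroup. So it suffices to find one subgroup whose closed modules are all algebras.

### 5.1. Groups of Order $pqr$

A *$pqr$-group* is a non-cyclic group that is generated by elements of prime order and whose order is a product of three primes, not necessarily distinct. Every such group is one of the following:

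- **(a)** $C_p^3$, the Heisenberg group of odd exponent $p$, or the dihedral group of order 8;
- **(b)** $C_p^2\rtimes C_q$, with $q\ne p$ and any action;
- **(c)** $(C_p\rtimes C_q)\times C_r$, with a non-Abelian first factor and $r\ne p$;
- **(d)** $C_p\rtimes C_{qr}$, with $q\neq r$ and a faithful action;
- **(e)** $C_{pr}\rtimes C_q$, with a fixed-point-free action and possibly $r=p$.

Indeed, order $p^3$ gives (a). A group of order $p^2q$ has a normal Sylow subgroup, which gives (b), (c) or (e). A group of square-free order is a semidirect product of two cyclic groups, which gives (c), (d) or (e).

**Lemma 5.1.** *Every closed module of a $pqr$-group is an algebra.*

*Proof.* Suppose not. By Lemma 4.1, there is a reduced counterexample $W$ for the same group. The action on $W$ is faithful, since otherwise $W=W^H$ for some $H\ne1$. By (2), Lemma 4.2 applies to every $pq$-subgroup.

Equation (2) also shows that, for a non-Abelian $pq$-subgroup $P\rtimes Q$,
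$$W^Q\neq\mathbb R,\tag{5}$$
since otherwise $W=W^P$. Below, $P,Q,R$ denote subgroups of orders $p,q,r$.

**(a)** Every linear character of $C_p^3$ is trivial on some $C_p^2$. So in this case $W=\mathbb R$, a contradiction.

In the non-Abelian cases, $W\otimes\mathbb C$ contains a faithful irreducible $U$ of dimension $p$. Fix an invariant inner product, and let $v_z\in U$ represent evaluation at $z$. A non-central element $g$ of order $p$ lies in a normal subgroup $S\cong C_p^2$. By Lemma 4.2(2), the operator $T=\sum_{s\in S}v_{sz}v_{sz}^*$ does not depend on $z$. It therefore commutes with the group and is a scalar. As $g$ has trace zero on $U$,
$$0=\operatorname{tr}(gT)=p^2\langle gv_z,v_z\rangle.$$
For odd $p$, these elements $g$ span the traceless operators. For the dihedral group, $U$ and $v_z$ may be taken real, and the reflections span the traceless symmetric operators. In both cases $v_zv_z^*$ is a scalar of rank at most one. So $v_z=0$ for every $z$, a contradiction.

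**(b)** Put $S=C_p^2$. For each $P<S$, the group $S$ is transitive on the $P$-cells, so there are $1$ or $p$ of them. Hence $W\otimes\mathbb C$ has a basis consisting of $1$ and eigenfunctions $f_\chi$, one for each $\chi$ in a set $\Lambda$ of non-trivial characters of $S$. The values of $f_\chi$ can be taken to be $p$-th roots of unity. By faithfulness, $\Lambda$ generates the character group.

If $Q$ fixes $\chi$, it acts on $f_\chi$ by scalars that are both $p$-th and $q$-th roots of unity, so it fixes $f_\chi$. By faithfulness, $Q$ therefore acts non-trivially on $S$. Thus $q$ divides $p^2-1$, and either $q<p$ or $(p,q)=(2,3)$.

We claim that $\Lambda$ contains every non-trivial character. For $(2,3)$, this holds because $Q$ permutes them transitively. For $q<p$, let $F_\chi$ be the sum of the distinct $Q$-translates of $f_\chi$. Then $F_\chi F_{\chi'}\in W\otimes\mathbb C$. At each point, its $\chi\chi'$-component is a non-empty sum of at most $q$ terms, each a $p$-th root of unity. Such a sum cannot vanish. So $\Lambda\cup\{1\}$ is closed under products. This proves the claim, and $\dim W=p^2$.

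If $Q$ fixed a non-trivial $\chi$, then $f_\chi$ would be fixed by the $pq$-group $(\ker\chi)Q$, contrary to Lemma 4.2(1). So $Q$ acts freely on the non-trivial characters and on $S\setminus\{1\}$. There are then $1+(p^2-1)/q$ cells for $Q$, and one of them, $b$, has size less than $q$ relative to $S$.

By Lemma 4.2(2), $c(a)=\Sigma_S(1_b\cdot a1_b)$ is an integer constant for each $a\in S$. It is unchanged when $a$ is conjugated by $Q$. Hence $q$ divides $\sum_{a\ne1}c(a)=|b|^2-|b|$. This forces $|b|=1$, and (4) gives a contradiction.

**(c)** Take sizes relative to $P$. If $r=q$, then $QR$ is a $pq$-group, so $R$ is transitive on the $Q$-cells. Their sizes are equal and sum to $p$, and their number divides $r$. So there is only one, contrary to (5).

Let $r\ne q$, and put $S=PQ$. The $R$-cells form a transitive $S$-set, which is a point, $S/P$, $S/Q$ or $S$. Its $Q$-orbits give the $QR$-cells, whose sizes are therefore $1$, $q$ or $p$. None of these is divisible by $r$, so $R$ fixes every $Q$-cell. The same holds for each conjugate of $Q$.

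Also, $Q$ is transitive on the $P$-cells. Since $R$ commutes with $Q$ and $r\ne q$, it fixes these cells too. By (2), $R$ acts trivially on $W$, a contradiction.

**(d)** Both $Q$ and $R$ are transitive on the $P$-cells, so $W^P=\mathbb R$. By rationality, all non-trivial characters of $P$ occur with the same multiplicity $j\ge1$. Since $QR$ permutes them freely,
$$\dim W^H=1+j(p-1)/|H|\qquad(H\le QR).\tag{6}$$
In particular, $Q$ moves some $R$-cell. So some $QR$-cell has size divisible by $q$, relative to $P$. That cell is a union of $1$ or $r$ equally sized $Q$-cells. Hence some $Q$-cell $b'$ has size divisible by $q$.

Let $b$ be any $Q$-cell whose size is prime to $q$. One exists because the sizes sum to $p$. For $a\in P$, the function $\Sigma_Q(a^{-1}1_{b'})$ lies in $W^Q$, so it is constant on $b$. Its value there is
$$d_a(b,b')=\#\{h\in Q:hah^{-1}x\in b'\}\qquad(x\in b).$$
Fix $z\in Z$. Counting the pairs $(c,h)\in P\times Q$ with $cz\in b$ and $hah^{-1}cz\in b'$ gives
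$$|b|\,d_a(b,b')=|b'|\,d_{a^{-1}}(b',b).$$
Thus $d_a(b,b')$ is $0$ or $q$.

Identify $P$ with $\mathbb F_p$, and let a generator of $Q$ act as multiplication by $\eta$. We have shown that $T=\{t\in P:tz\in b'\}$ is invariant under $t\mapsto c+\eta(t-c)$ whenever $cz$ lies in a $Q$-cell of size prime to $q$. Two such maps with different centres $c$ generate a transitive group, whereas $0<|T|<p$. So there is only one such $c$.

Consequently one $Q$-cell has size $1$ and all others have size at least $q$. By (6), $j=1$ and $\dim W=p$. Now (4) gives a contradiction.

**(e)** Let $A=C_{pr}$. If $p\ne r$, then for a $Q$-cell $b$ the functions $e_P1_b$ and $e_R1_b$ are constant, so both equal $e_A1_b$. This number is a positive multiple of both $1/p$ and $1/r$. It is therefore $1$, and $b=Z$, contrary to (5).

If $p=r$, faithfulness and rationality show that all $p(p-1)$ faithful characters of $A$ occur. As $Q$ permutes them freely and $q\le p-1$, we get $\dim W^Q\ge1+p$. But the sizes of the $Q$-cells relative to $P$ sum to $p$. ∎

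### 5.2. The Groups $\mathrm{SL}_2(\mathbb F_p)$

**Lemma 5.2.** *If $p\ge17$ is a Fermat prime, every closed module of $G=\mathrm{SL}_2(\mathbb F_p)$ is an algebra.*

*Proof.* Here $p\equiv2$ modulo both $3$ and $5$. The elements of order 3 are those of trace $-1$. They fix no line in $\mathbb F_p^2$, and they form $p(p-1)/2$ subgroups.

A non-trivial irreducible character has degree at least $(p-1)/2\ge8$, and absolute value at most $2$ on these elements (Fulton & Harris, 1991, §5.2). So in every non-trivial irreducible representation, a subgroup of order 3 fixes a space of dimension at least $2$. In particular, every representation is spanned by the fixed vectors of subgroups of order 3.

Suppose that the lemma fails, and let $W$ be a reduced counterexample. By Lemma 4.2, $W^G=\mathbb R$. So $G$ is transitive on the cells of its centre $C=\{\pm1\}$. If there is only one $C$-cell, then $C$ is transitive on the $P$-cells for $|P|=3$. This gives $\dim W^P\le2$ and forces $W=\mathbb R$. Hence a $C$-cell $y$ has a proper stabilizer $G_y$. We will show that $1_y$ is a multiplier, which is a contradiction.

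First, a coset of $G_y$ contains at most $m=\max(p+1,24)$ elements of order 3. By Dickson's list of subgroups (Huppert, 1967), either $|G_y/C|\le m$ or $G_y$ fixes a line; the group $A_5$ does not occur because $5\nmid|G|$. In the first case, note that $g$ and $-g$ cannot both have order 3. In the second, at most $p-1$ elements of trace $-1$ send one given line to another.

Next, there are three subgroups $Q_1,Q_2,Q_3$ of order 3 that move $y$ and whose orbits $Q_iy$ meet pairwise only in $y$. Otherwise a maximal such family would cover at most five cells, counting $y$. Every subgroup of order 3 would have a generator that sends $y$ to one of these cells. This would give $p(p-1)/2\le5m$, which is false for $p\ge17$.

Now let $f\in W^P$ with $|P|=3$, and put $u=1_yf$. If $P$ fixes $y$, then $u\in W$. Otherwise $\Sigma_Pu=1_{Py}f\in W$. Suppose that $Q$ moves $y$, that $\Sigma_Qu\in W$, and that $Q'y\cap Qy=\{y\}$, where $Q$ and $Q'$ have order 3. Then
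$$\Sigma_{Q'}u=1_{Q'y}\cdot\Sigma_{Q'}\Sigma_Qu\in W.$$
The orbit of $y$ under any subgroup of order 3 meets at least one $Q_iy$ only in $y$. So this implication leads from $P$ to some $Q_i$, then to all three, and then to every subgroup $Q$ of order 3.

The image of $u$ in $\mathbb R^Z/W$ is thus orthogonal, in an invariant inner product, to the fixed vectors of all these subgroups. Those vectors span, so $u\in W$. Since the spaces $W^P$ span $W$, the function $1_y$ is a multiplier. ∎

### 5.3. Arbitrary Finite Groups

It remains to find a $pqr$-group inside $G$. We use three classical theorems; see Huppert (1967) for the first two.

- A group whose Sylow subgroups are all cyclic is solvable.
- If $N_G(R)/C_G(R)$ is a $p$-group for every $p$-subgroup $R$, then $G$ has a normal $p$-complement (Frobenius).
- A group with generalized quaternion Sylow 2-subgroups and no non-trivial normal subgroup of odd order has a central involution (Brauer & Suzuki, 1959).

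**Lemma 5.3.** *If $G$ contains a $pq$-group $S$ and $\Omega(G)\ne S$, then $G$ contains a $pqr$-group.*

*Proof.* Let $G$ be a minimal counterexample. The hypothesis holds for each of its $pq$-subgroups, so we take $S\cong C_p^2$ whenever possible.

By minimality, $\Omega(M)=S$ for every proper subgroup $M\ge S$. The subgroup $S$ is not normal, since its product with a subgroup of prime order outside $S$ would be a $pqr$-group. For the same reason, every normal subgroup of prime order lies in $S$. As $S$ is characteristic in each proper $M\ge S$, all these subgroups lie in $N=N_G(S)$, and none of them is normal in $G$.

If $S\cong C_p^2$, then $N$ is a $p$-group because $\Omega(N)=S$. It is maximal and not normal, so it is a Sylow $p$-subgroup.

*Case 1: $S\cong C_2^2$.* Choose an involution $t\notin S$. For $1\ne s\in S$, the group $\langle s,t\rangle$ is dihedral of order $2m$. Here $m$ is prime, since otherwise there is a dihedral $pqr$-subgroup. If $m=2$, then $C_G(s)$ contains $S$ and $t$, so $s$ is central. If $m$ is odd, then $s$ is conjugate to $t$.

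If $S$ contains a central involution $z$, choose a non-central $s\in S$. Then $\langle s,t\rangle\times\langle z\rangle$ is a $pqr$-group. So no involution of $S$ is central, and all three are conjugate. Take an involution $z\in S$ that is central in $N$, and $s\ne z$ in $S$ with $s^g=z$. Then $S^g\le C_G(z)=N$, so $S^g=S$ and $g\in N$. This gives $s=z$, a contradiction.

*Case 2: $S\cong C_p^2$ with $p$ odd.* Let $1\ne R\le N$. The normalizer of $\Omega(R)\le S$ contains both $S$ and $N_G(R)$. If it is proper, then $N_G(R)\le N$ is a $p$-group. Otherwise $\Omega(R)$ is normal of order $p$, and $R$ is cyclic. The centralizer of $\Omega(R)$ is then normal and contains $S$, so it is $G$. The automorphisms of $R$ that fix $\Omega(R)$ pointwise form a $p$-group.

By Frobenius' theorem, $G$ has a normal $p$-complement $O\ne1$. For a prime $\ell$ dividing $|O|$, the number of Sylow $\ell$-subgroups of $O$ is prime to $p$, so $S$ normalizes one of them. Hence $S$ acts irreducibly on an elementary Abelian $\ell$-group $E$. Since $S$ is Abelian and not cyclic, a subgroup $P<S$ of order $p$ centralizes $E$. If $|E|=\ell$, then $ES$ is a $pqr$-group. Otherwise $E\times P$ contains $C_\ell^2\times C_p$.

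*Case 3: $G$ has no subgroup $C_p^2$.* Its Sylow subgroups are cyclic or generalized quaternion. By the first and third theorems above, $G$ has a non-trivial solvable normal subgroup. So it has a normal subgroup $P$ of prime order, and $S=P\rtimes Q$.

Put $C=C_G(P)$. Since $G/C$ is Abelian, $CS$ is normal, and therefore $G=CQ$. Every subgroup of order $q$ is conjugate to $Q$, so $q\nmid|C|$.

If a prime $\ell\ne p$ divides $|C|$, then $Q$ normalizes a Sylow $\ell$-subgroup of $C$, and hence its unique subgroup $R$ of order $\ell$. Then $(P\times R)Q$ is a $pqr$-group. Otherwise $C$ is a cyclic $p$-group larger than $P$, and $G$ contains $C_{p^2}\rtimes Q$, which has type (e). ∎

*Completion of the proof of Theorem 3.3.* Suppose that $G$ has no free representation and that $\Omega(G)$ is not a $pq$-group. By Theorem 2.1 and Lemma 5.3, $G$ contains a $pqr$-group or a group $\mathrm{SL}_2(\mathbb F_p)$ with $p\ge17$ a Fermat prime. By Lemmas 5.1 and 5.2, every closed module of $G$ is an algebra. For $\mathbb H=\bigsqcup_PG/P$, the family $\mathcal F$ consists of all non-trivial subgroups. So $\mathbb H$ is universal by Theorem 3.2. ∎

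The same tools can certify a single small orbit.

**Example (A Universal Layer for $A_5$).** Ravanbakhsh (2020) obtains universality for $A_5$ by locating a regular orbit of 60 units in a layer of order 3. With depth, the 30 edges of the icosahedron, $\mathbb H=A_5/C_2$, are enough. The fixed spaces of the irreducible representations have the following dimensions.

| | $\mathbf 1$ | $\mathbf 3$ | $\mathbf 3'$ | $\mathbf 4$ | $\mathbf 5$ |
|---|---|---|---|---|---|
| $C_2$ | 1 | 1 | 1 | 2 | 3 |
| $C_2^2$ | 1 | 0 | 0 | 1 | 2 |

Suppose that $\mathbb H$ is not universal. The involutions generate $A_5$, so Lemma 4.1 gives a reduced $\mathcal F$-closed module $W$ that is not an algebra. By (2) and Lemma 4.2, $W^{C_2^2}=\mathbb R$, which excludes $\mathbf 4$ and $\mathbf 5$. The representations $\mathbf 3$ and $\mathbf 3'$ are Galois conjugate, so both occur, and there are at least three $C_2$-cells. But $C_2^2/C_2$ permutes these cells transitively, so there are at most two. Hence $A_5/C_2$ is universal for every input and output.
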